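# Bounded-Distortion Approximations of Sparse Functions: A Short Proof of the Ah-Fat–Huth Optimality Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The published result of a computation leaks information about its private inputs, and moving that result by at most Δ can reduce the leak. For (2Δ)-sparse integer functions on finite domains, Ah-Fat and Huth gave two algorithms for this task and proved that they maximise the conditional min-entropy of a targeted input. The first is optimal among all randomised Δ-approximations when the inputs are uniform. The second is optimal among deterministic Δ-approximations for any prior. We give a short, self-contained proof of both statements at full strength. The main simplification concerns the second, whose original proof uses an exchange argument, an auxiliary sorting algorithm and several inductions. We replace these by one explicit map and a telescoping sum. As a supplement, we determine the optimum over randomised Δ-approximations of such sparse functions for any prior.

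**Keywords:** Quantitative information flow, min-entropy, bounded distortion

## 1 Introduction

A secure protocol can hide every intermediate value of a computation, but an observer can still draw conclusions from its result. One remedy is to publish a nearby value instead. If the error may never exceed a bound Δ, which value should be published?

Ah-Fat and Huth [1] studied this question for *(2Δ)-sparse* functions f(y, z), whose value changes by more than 2Δ whenever z changes and the targeted input y stays fixed. Their main result is the optimality of two algorithms: a greedy one for uniform priors [1, Theorem 4] and a dynamic program for general priors [1, Theorem 6].

Most of the work goes into the dynamic program. It only merges consecutive outputs, whereas a competing approximation may interleave the groups that it merges. The proof in [1] repairs such a competitor one pair of outputs at a time, and must show that the repairs fit together.

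We treat all outputs at once. The competitor pays a certain price, in guessing probability, for each value that it publishes. We freeze these prices and send each output to the most expensive value within distance Δ. The resulting groups are automatically consecutive, and the competitor has already paid for each of them.

**Contributions.** For (2Δ)-sparse integer functions on finite domains:

1. We prove in a few lines that, for any prior, the dynamic program of [1] is optimal among deterministic Δ-approximations (Theorem 2).
2. We prove that, for uniform priors, the greedy algorithm of [1] is optimal among all randomised Δ-approximations (Theorem 1). Here we condense the argument of [1] and claim no new idea.
3. We show that Theorem 2 fails against randomised competitors, and give the exact randomised optimum for any prior (Theorem 3). The first two items do not depend on this.

**Outline of Paper.** Section 2 reviews earlier work and Section 3 fixes the scope. Section 4 contains the definitions. The two optimality theorems are proved in Sections 5 and 6. Section 7 compares the proofs and discusses randomisation, and Section 8 concludes.

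**Notations.** For integers a and b, ⟦a; b⟧ is the set of integers t with a ≤ t ≤ b. A *fibre* of a map h is a set h⁻¹(t). Sums over t range over ℤ and have finitely many non-zero terms. Logarithms are binary.

## 2 Related Works

The works below are cited for credit and comparison. Our proofs invoke none of their results.

**Information Flow in Secure Computation.** Measuring privacy by the probability of a correct single guess follows Smith [2]. The model, the notion of sparsity and both algorithms come from [1]. Our Lemma 1 is Theorem 3 of that paper, which we prove again directly. Noise that is independent of the output is optimised in [3] and, under a bound on the expected error, in [4].

**Hard Distortion Constraints.** Liao, Kosut, Sankar and Calmon [5] minimise maximal α-leakage under a distortion bound that holds with probability one. They obtain a lower bound from disjoint balls, the same idea as in Theorem 1. Their optimal mechanisms condition one common distribution on the ball around the true value, a device that we borrow for Theorem 3.

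**Batching of Intervals.** By Lemma 1, the deterministic problem asks for a partition of a unit interval graph into cliques, where each clique costs its largest weight. For general interval graphs this is solved by dynamic programming, by Finke, Jost, Queyranne and Sebő [6] and, for more general costs, by Gijswijt, Jost and Queyranne [7]. The standard argument lets the clique of a heaviest interval absorb all it can, and then recurses on both sides. This is the closest precedent for our proof, whose map can be read as a closed form for repeated absorption.

**Sliding Windows.** Selecting the best-ranked position in every window is the rule behind winnowing [8] and minimizers [9]. It is well known in that setting that the selected position never moves backwards. Our contribution is to apply this rule to the competitor's prices, which removes both the repairs of [1] and the recursion above.

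## 3 Objectives and Methodology

Two questions fix the scope of the paper.

Q1 Which statements are proved?

Q2 What do the proofs rely on?

**A1: Statements.** We take the main result of [1] to be its Theorems 4 and 6 together. We prove them for the same algorithms, functions and classes of competitors. We allow any joint prior in the second theorem, an extension already noted in [1, Section 10]. Zero probabilities and Δ = 0 are allowed.

**A2: Tools.** We use finite sums and maxima only. Sparsity is needed once, to express the guessing probability as a sum of prices. Each theorem is then a lower bound on that sum, which the corresponding algorithm attains.

## 4 Background

Let 𝔻 = 𝔻_Y × 𝔻_Z be a finite non-empty set of size n. The input X = (Y, Z) has a prior distribution p on 𝔻, and the attacker targets Y. A public function f : 𝔻 → ℤ yields the output O = f(X). We list the set of *outputs* 𝔻_O = f(𝔻) as a₁ < ⋯ < a_m. We fix an integer Δ ≥ 0 and call W(o) = ⟦o − Δ; o + Δ⟧ the *window* of o.

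**Definition 1.** A *randomised Δ-approximation* 𝒢 of f is given by a distribution q(· | o) supported in W(o) for each output o. On input x it publishes t with probability q(t | f(x)). It is *deterministic* if 𝒢 = h ∘ f for a map h with h(o) ∈ W(o) for every output o.

**Definition 2.** The *vulnerability* and the *conditional min-entropy* of Y under 𝒢 are

$$
\mathrm V(\mathscr G)=\sum_t \max_y \Pr[Y=y,\ \mathscr G(X)=t],
\qquad
\mathrm H(Y\mid \mathscr G(X))=-\log \mathrm V(\mathscr G).
$$

Maximising the entropy thus means minimising V.

**Assumption 1.** Throughout the paper, f is *(2Δ)-sparse*: |f(y, z) − f(y, z′)| > 2Δ for all y and all z ≠ z′.

## 5 Sparse Function Randomisation

We first write the vulnerability in terms of outputs alone.

**Definition 3.** The *weight* of an output o is d(o) = max{p(x) : f(x) = o}. For a set B of outputs, d(B) is the largest weight in B, with d(∅) = 0. Under an approximation 𝒢, the *price* of an integer t is

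$$
w(t)=\max_{o\in\mathbb D_O} d(o)\,q(t\mid o).
$$

In particular, w(t) = d(h⁻¹(t)) when 𝒢 = h ∘ f.

**Lemma 1.** *Under Assumption 1, every randomised Δ-approximation satisfies V(𝒢) = ∑ₜ w(t).*

*Proof.* We have

$$
\Pr[Y=y,\ \mathscr G(X)=t]=\sum_z p(y,z)\,q(t\mid f(y,z)).
$$

A non-zero term requires |f(y, z) − t| ≤ Δ, which by sparsity holds for at most one z. So the sum equals its largest term. Maximising over y gives maxₓ p(x) q(t | f(x)), which is w(t). □

We now recall the greedy algorithm of [1].

> **Algorithm 1.** The approximation 𝒢^DET = h ∘ f.
>
> 1. Start with C = ∅.
> 2. While h is undefined on some output, let c be the least such output. Add c to C, and set h(o) = c + Δ for all outputs o in ⟦c; c + 2Δ⟧.

Each output moves by at most Δ. The algorithm makes one pass over the sorted outputs, so it takes O(n log n) time, counting arithmetic and evaluations of f and p at unit cost.

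**Theorem 1** ([1, Theorem 4]). *Let f be (2Δ)-sparse and let p be uniform on 𝔻. Every randomised Δ-approximation 𝒢 of f satisfies*

$$
\mathrm H(Y\mid \mathscr G(X))\le \mathrm H(Y\mid \mathscr G^{DET}(X)).
$$

*Proof.* All weights equal 1/n and Algorithm 1 produces |C| non-empty fibres, so V(𝒢^DET) = |C|/n by Lemma 1. The elements of C are more than 2Δ apart, so their windows are disjoint. By Lemma 1 again,

$$
\mathrm V(\mathscr G)\ \ge\ \sum_{c\in C}\ \sum_{t\in W(c)} d(c)\,q(t\mid c)\ =\ \sum_{c\in C} d(c), \tag{1}
$$

and the last sum is |C|/n. □

## 6 Non-Uniform Priors

The prior p is now arbitrary. A *run* is a set {a_i, …, a_j} of consecutive outputs, with i ≤ j and a_j − a_i ≤ 2Δ. The dynamic program of [1] cuts the outputs into runs.

> **Algorithm 2.** The approximation 𝒢^DYN.
>
> 1. Set S[0] = 0. For j = 1, …, m, compute
>
> $$S[j]=\min_{i\,:\ \{a_i,\dots,a_j\}\text{ is a run}}\Big(S[i-1]+d(\{a_i,\dots,a_j\})\Big) \tag{2}$$
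>
> and store a minimising index i as N[j].
>
> 2. Set j = m. While j > 0, let i = N[j], map a_i, …, a_j to ⌊(a_i + a_j)/2⌋, and set j = i − 1.

Ties in (2) may be broken in any way. For each j there are at most 2Δ + 1 candidates i, and scanning them downwards with a running maximum takes constant time per candidate. The total time is O(n log n + m(Δ + 1)). This is linearithmic for fixed Δ, as in [1].

**Theorem 2** ([1, Theorem 6]). *Let f be (2Δ)-sparse and let p be any prior. Then 𝒢^DYN is a deterministic Δ-approximation of f, and every deterministic Δ-approximation 𝒢 of f satisfies*

$$
\mathrm H(Y\mid \mathscr G(X))\le \mathrm H(Y\mid \mathscr G^{DYN}(X)).
$$

*Proof.* The rounded midpoint of a run lies between its two ends and within Δ of both. So 𝒢^DYN is a Δ-approximation, and the selected runs are the non-empty fibres of its output map. Each selected run has weight S[j] − S[i − 1]. Summing over them, Lemma 1 gives V(𝒢^DYN) = S[m].

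Now let 𝒢 = h ∘ f be any deterministic Δ-approximation, with prices w(t) = d(h⁻¹(t)). For each output o, define

$$
k(o)=\text{the leftmost point of } W(o) \text{ at which } w \text{ is largest on } W(o).
$$

Since h(o) lies in W(o), we have

$$
d(o)\ \le\ w(h(o))\ \le\ w(k(o)). \tag{3}
$$

The map k is non-decreasing. Indeed, if a < b and k(b) < k(a), then

$$
a-\Delta\ <\ b-\Delta\ \le\ k(b)\ <\ k(a)\ \le\ a+\Delta\ <\ b+\Delta ,
$$

so both points lie in both windows. The choice of k(a) then gives w(k(b)) < w(k(a)), contradicting the choice of k(b).

Hence each non-empty fibre k⁻¹(t) consists of consecutive outputs a_i, …, a_j. They all lie within Δ of t, so they form a run. By (2) and (3),

$$
S[j]-S[i-1]\ \le\ d(\{a_i,\dots,a_j\})\ \le\ w(t).
$$

These fibres partition the outputs, so the left-hand sides add up to S[m]. Prices are non-negative, so S[m] ≤ ∑ₜ w(t) = V(𝒢). □

This completes the proof of the main result of [1]. We illustrate the map k on a competitor with interleaved fibres.

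**Example 1.** Let Δ = 1, let Z take a single value, and let f(y, z) = y. Give Y the distribution {0: 0.1, 1: 0.2, 2: 0.4, 3: 0.3}. Suppose that h sends 0 and 2 to 1, and sends 1 and 3 to 2. The non-zero prices are w(1) = 0.4 and w(2) = 0.3. Then k sends the run {0, 1, 2} to 1 and the run {3} to 2. The proof gives S[3] − S[0] ≤ 0.4 and S[4] − S[3] ≤ 0.3, hence S[4] ≤ 0.7 = V(h ∘ f). In fact S[4] = 0.5.

## 7 Discussion and Future Works

**Comparison of the proofs.** Table 1 matches the steps behind Theorem 6 of [1] with ours.

**Table 1.** Steps in the optimality proof for Algorithm 2.

| Task | In [1] | Here |
|---|---|---|
| Formula for V | Equation (1) and Theorem 3 | Lemma 1 |
| Reassignment respects Δ and does not raise V | Two-case exchange of an inverted pair (Appendix A) | Definition of k and inequality (3) |
| Reassignment is monotone | Algorithm 3, with nested loops, two invariants and an inner induction | One chain of inequalities |
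| The recurrence gives the optimum | Induction over optimisation problems on prefixes | Telescoping sum |

The saving comes from keeping w fixed. An exchange alters the fibres on which the next exchange depends, so a sequence of exchanges needs an invariant. The values k(o) are all read from the same prices, and there is no intermediate state to control.

The rearrangement result [1, Theorem 5] is a by-product. The map k is non-decreasing, and (3) gives d(k⁻¹(t)) ≤ w(t) for all t, so V(k ∘ f) ≤ V(h ∘ f).

One could also reach Theorem 2 by the batching argument of Section 2. That route needs an exchange step, a proof that the two sides separate, an induction over sub-instances to obtain runs, and finally the link to (2). The map k replaces the first three steps.

**Randomised competitors.** The restriction to deterministic competitors in Theorem 2, which is also made in [1], cannot be dropped.

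**Example 2.** Take Δ, Z and f as in Example 1, and give Y the distribution {0: 1/4, 2: 1/2, 4: 1/4}. Recurrence (2) gives V(𝒢^DYN) = 3/4. Now send 0 to 1, send 4 to 3, and send 2 to 1 or 3 with equal probability. The non-zero prices are w(1) = w(3) = 1/4, so the vulnerability is 1/2.

The randomised optimum is given by the best bound of the form (1). Call a set of outputs *separated* if any two of its elements are more than 2Δ apart.

**Theorem 3.** *Let f be (2Δ)-sparse and let p be any prior. Then*

$$
\min_{\mathscr G}\ \mathrm V(\mathscr G)\ =\ \max_{C\text{ separated}}\ \sum_{c\in C} d(c),
$$

*where the minimum ranges over all randomised Δ-approximations of f.*

Appendix A proves this with an explicit mechanism. It combines the classical duality between weighted packing and covering of intervals (see Frank [10]) with the conditioning device of [5].

**Limitations.** Without sparsity, several values of z can contribute to the same pair (y, t), and Lemma 1 can fail. We make no optimality claim for non-sparse functions or for other entropy measures. Both are natural subjects for further work.

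## 8 Conclusion

For a (2Δ)-sparse function, the vulnerability of a Δ-approximation is a sum of prices. Under a uniform prior, summing these prices over disjoint windows shows that the greedy algorithm of [1] is optimal among randomised Δ-approximations. Under any prior, taking the highest price in each window shows that the dynamic program of [1] is optimal among deterministic ones.

## Appendix

### A Proof of Theorem 3

Let M* be the maximum in the statement. The derivation of (1) uses only that C is separated, so V(𝒢) ≥ M* for every 𝒢.

For an integer s, let M(s) be the largest sum of weights of a separated set, possibly empty, whose elements are at most s. The function M is non-decreasing. It equals 0 for s < a₁ and M* for s ≥ a_m. Hence the numbers

$$
u(t)=M(t-\Delta)-M(t-\Delta-1)
$$

are non-negative and sum to M*.

An output o can be added to any separated set whose elements are at most o − 2Δ − 1. Therefore

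$$
U(o):=\sum_{t\in W(o)}u(t)\ =\ M(o)-M(o-2\Delta-1)\ \ge\ d(o).
$$

If U(o) > 0, set q(t | o) = u(t)/U(o) for t in W(o). Otherwise d(o) = 0, and we set q(o | o) = 1. This defines a randomised Δ-approximation with d(o) q(t | o) ≤ u(t) for all o and t. By Lemma 1, its vulnerability is at most ∑ₜ u(t) = M*. □
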